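# Prescribing Weak Second-Order Epi-derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which functions are sequential weak lower second-order epi-derivatives of convex functions on several classes of separable Banach spaces. Such a derivative is nonnegative, positively homogeneous of degree two and null at the origin. The only other restriction bears on its strict sublevel sets. They must be countable unions of weakly sequentially closed sets if the space is infinite dimensional and does not contain $\ell_1$, analytic sets in $L^1[0,1]$, and continuous images of coanalytic sets in $C[0,1]$. We also characterize the separable spaces in which the derivative is always lower semicontinuous, and those in which it is always Borel. In separable infinite dimensional Hilbert space, we show that the regularity given for convex functions by Penot's formula for Moreau envelopes is optimal. There too, a paraconvex function whose subdifferential has the identity as graphical derivative can have any upper semicontinuous degree two homogeneous minorant of $\|\cdot\|^2$ as its weak derivative.

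**Keywords** Analytic sets • Epi-derivatives • Graphical derivatives • Moreau envelope • Paraconvexity • Weak convergence

## 1 Introduction

A generalized derivative is easier to use when one knows what kind of function it can be. On $\mathbb R^n$, Rockafellar's lower second-order epi-derivative [14] is lower semicontinuous and positively homogeneous of degree two [15, Proposition 13.5]. In infinite dimensions one may let the directions converge weakly. The resulting sequential weak derivative enters the definition of derivatives in the sense of Mosco [4, 6, 9, 12]. Its weak* analogue is used in sensitivity analysis and in optimality conditions [5, 18].

Penot [13] studies this derivative without assuming that a Mosco limit exists. For quadratically minorized paraconvex functions on Hilbert spaces, he shows that it commutes with Moreau regularization of small parameter (see [7, Proposition 5.4] for a recent finite dimensional result of this kind). He also states that a paraconvex function has a Mosco derivative if, and only if, its subdifferential has a graphical derivative. To see how far these statements can be pushed, we ask which functions occur as weak derivatives.

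Sequential weak limits are known to destroy closedness [3]. Moreover, Becker [2] and Kaufman [10] showed that the limits of the subsequences of a suitable sequence can form very complicated sets. Here we have less freedom: the space is given, and the sequence must come from rescalings of a single convex function. We know of no earlier description of the resulting derivatives, even in Hilbert space.

Our first aim is to give such a description, jointly with that of the strong derivative. It is complete for all separable spaces with a certain diagonal property, including the reflexive ones, and for $L^1[0,1]$ and $C[0,1]$. It also yields a dichotomy valid in every separable Banach space. Either all weak derivatives of convex functions have $F_\sigma$ strict sublevel sets, or the indicator function of every analytic cone containing $0$ is such a derivative.

Our second aim is to draw the consequences for [13]. For convex functions, the regularity provided by the regularization formula cannot be improved. The stated equivalence with graphical derivatives fails, however small the positive paraconvexity constant is, and we describe the extent of the failure when the strong derivative is finite. We do not consider the existence of points of second-order differentiability, for which see [9, 19].

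## 2 Strong and Weak Second-Order Epi-derivatives

Throughout, $X$ is a real separable Banach space, $\rightharpoonup$ denotes weak convergence, and $\mathbb N:=\{0,1,\dots\}$. For $c\ge0$, let $\mathcal P_c(X)$ be the set of $f:X\to\mathbb R\cup\{\infty\}$ such that $f+(c/2)\|\cdot\|^2$ is convex, lower semicontinuous, nonnegative and null at $0$.

We differentiate at the origin, relative to the subgradient $0$. For convex functions, and for paraconvex functions on Hilbert spaces, one reaches this situation by translating, subtracting an affine function and restricting to a closed ball. Set $\Delta_t^2f(u):=2t^{-2}f(tu)$ and

$$f''_s(u):=\inf\{\liminf_n\Delta^2_{t_n}f(u_n):\ t_n\to0_+,\ u_n\to u\},$$

$$f''_w(u):=\inf\{\liminf_n\Delta^2_{t_n}f(u_n):\ t_n\to0_+,\ u_n\rightharpoonup u\}.$$

We call $q:X\to\overline{\mathbb R}$ *homogeneous* if $q(\lambda u)=\lambda^2q(u)$ for all $\lambda>0$. A pair $(s,w)$ of homogeneous functions is *$c$-admissible* if $s$ is lower semicontinuous, $s(0)=0$, $s\ge-c\|\cdot\|^2$,

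$$w(u)\le\liminf_n s(u_n)\quad\text{whenever }u_n\rightharpoonup u,\tag{1}$$

and, in the case $c=0$, $w\ge0$. For instance, if $s$ is the indicator function $\iota_{\{0\}}$, then (1) just means $w(0)\le0$.

An *array* is a bounded double sequence $(x_{m,k})$ in $X$ each of whose rows $(x_{m,k})_k$ is weakly null. A *diagonal* is a sequence $(x_{m_n,k_n})_n$ with $(m_n)$ strictly increasing. We say that $X$ has the *diagonal property* if every array has a weakly null diagonal.

Schur spaces, in which weakly convergent sequences converge in norm, clearly have this property. So do spaces that do not contain $\ell_1$. Indeed, by Rosenthal's theorem [16], every point in the weak closure of a bounded subset of such a space is the weak limit of a sequence from that subset. It suffices to fix $e\ne0$ and apply this to $0$ and the set of nonzero vectors $x_{m,k}+e/(m+1)$.

The space $L^1:=L^1[0,1]$ lacks the property. If $(r_k)$ are the Rademacher functions, every diagonal of

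$$x_{m,k}:=2^{m+1}\,1_{]2^{-m-1},2^{-m}]}\,r_k\tag{2}$$

is isometrically equivalent to the basis of $\ell_1$.

A subset of a Polish space is *analytic* if it is empty or a continuous image of a Polish space, and *coanalytic* if its complement is analytic. It is *PCA* if it is the image of a coanalytic set under a continuous map between Polish spaces; see [11].

**Proposition 1.** *Let $X$ be a separable Banach space of one of the four kinds below, and let $c\ge0$. A pair $(s,w)$ equals $(f''_s,f''_w)$ for some $f\in\mathcal P_c(X)$ if, and only if, it is $c$-admissible and satisfies the corresponding condition.*

*(a) If $X$ is a Schur space: $w=s$.*

*(b) If $X$ has the diagonal property and is not a Schur space: each set $\{w<a\}$, $a\in\mathbb R$, is a countable union of weakly sequentially closed sets.*

*(c) If $X$ lacks the diagonal property and its weakly null sequences form an analytic subset of $X^{\mathbb N}$: each set $\{w<a\}$ is analytic.*

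*(d) If $X$ contains an isomorphic copy of $C[0,1]$: each set $\{w<a\}$ is PCA.*

*For $c$-admissible pairs, the condition in (c) is sufficient whenever $X$ lacks the diagonal property. In all cases $f$ can be chosen with $f+(c/2)\|\cdot\|^2$ Lipschitzian.*

Assertion (c) applies to $L^1$. By the Dunford–Pettis theorem, $(u_n)$ is weakly null if, and only if, it is uniformly integrable and $\int_0^q u_n\to0$ for all rational $q\in[0,1]$. These are Borel conditions.

In $\ell_2$, neither of the two classes of derivatives of convex functions contains the other. The indicator function of the space of finitely supported sequences is a weak derivative, but it is not lower semicontinuous. The indicator function of the closed cone $\{(\lambda,x)\in\mathbb R\times\ell_2:\|x\|=\lambda\}$ is a strong derivative but not a weak one, since a weakly sequentially closed subset of the unit sphere is norm compact and the sphere is not $\sigma$-compact.

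**Corollary 1.** *Let $X$ be a separable Banach space, and let $f$ range over the Lipschitzian members of $\mathcal P_0(X)$. Then $f''_w$ is always lower semicontinuous if, and only if, $X$ is a Schur space. It is always Borel if, and only if, $X$ has the diagonal property.*

*Proof.* Sufficiency follows from (a) and (b), since weakly sequentially closed sets are closed. For necessity, take linearly independent $e,e'\in X$ and a nonempty $E\subset[0,1]$. Let $s:=\iota_{\{0\}}$ and let $w$ be the indicator function of $\{\lambda(e+\theta e'):\lambda\ge0,\ \theta\in E\}$. Apply Proposition 1 with $E=]0,1[$ for the first assertion, and with $E$ analytic but not Borel for the second. $\square$

In $C[0,1]$ one may take any nonempty PCA set $E$. Some PCA sets are not Lebesgue measurable under the axiom of constructibility, whereas all are measurable under Martin's axiom with the negation of the continuum hypothesis [8, Chaps. 25, 26]. Thus the usual axioms of set theory, if consistent, do not decide whether the weak derivatives of Lipschitzian convex functions on $C[0,1]$ are measurable on every plane.

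## 3 Construction of Functions with Given Derivatives

The proof of Proposition 1 requires four lemmas. The first one replaces the rescalings of a single function by an arbitrary sequence.

**Lemma 1.** *Let $c\ge0$ and $G_k:=N_k^2-c\|\cdot\|^2$ for $k\ge1$, where $N_k:X\to\mathbb R_+$ is continuous and sublinear. There exist $f\in\mathcal P_c(X)$, with $f+(c/2)\|\cdot\|^2$ Lipschitzian, and a decreasing sequence $(\tau_k)\to0_+$ such that, for $\|u\|\le k$ and $t\in[\tau_{k+1},\tau_k]$,*

$$|\Delta^2_{\tau_k}f(u)-G_k(u)|\le1/k,$$

$$\min(G_k,G_{k+1})(u)-1/k\le\Delta_t^2f(u)\le\max(G_k,G_{k+1})(u)+1/k.\tag{3}$$

*Consequently*

$$f''_w(u)=\inf\{\liminf_nG_{k_n}(x_n):\ k_n\to\infty,\ x_n\rightharpoonup u\},\tag{4}$$

*and the same formula with norm convergence gives $f''_s(u)$.*

*Proof.* Take a nondecreasing sequence $M_k\ge1$ with $N_k\le M_k\|\cdot\|$. Put

$$t_1:=1,\qquad \tau_k:=\frac{t_k}{2kM_k},\qquad t_{k+1}:=\frac{\tau_k}{2k^2M_{k+1}}.$$

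Then $(M_kt_k)$ decreases, so that

$$F(x):=\sup_{j\ge1}\ \sup_{a\in[t_{j+1},t_j]}\big(2aN_j(x)-a^2\big)$$

is convex, Lipschitzian, nonnegative and null at $0$. Let $f:=(F-c\|\cdot\|^2)/2$. We have

$$\Delta_t^2f(u)+c\|u\|^2=\sup_j\ \sup_{\lambda\in[t_{j+1}/t,\,t_j/t]}\big(2\lambda N_j(u)-\lambda^2\big).$$

Let $\|u\|\le k$ and $t\in[\tau_{k+1},\tau_k]$. The terms with $j<k$ are nonpositive, as $\lambda\ge2kM_k$. Those with $j\ge k+2$ are at most $2kM_{k+2}t_{k+2}/\tau_{k+1}\le1/k$. The other two are at most $N_j(u)^2$. This gives the upper bound in (3).

For the lower bound, let $\mu:=\min(N_k,N_{k+1})(u)$, so that $\mu\le t_k/t$. If $\mu\ge t_{k+2}/t$, the choice $\lambda=\mu$ is allowed for $j=k$ or $j=k+1$ and gives at least $\mu^2$. Otherwise $\mu^2\le1/k$, and we use $F\ge0$.

For $t=\tau_k$, the term $j=k+1$ is also at most $1/k$. The choice $j=k$, $\lambda=N_k(u)$ is allowed unless $N_k(u)<t_{k+1}/\tau_k\le1/k$. This proves the first estimate. The last assertions follow because weakly convergent sequences are bounded. $\square$

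The next lemma makes the failure of the diagonal property uniform. For a bounded sequence $y=(y_n)$, let $\rho(y)$ be its distance, in the supremum norm, to the space of weakly convergent sequences. This is a seminorm.

We use Silver's theorem [17]: given an analytic family of infinite subsets of $\mathbb N$, every infinite set has an infinite subset whose infinite subsets are either all inside or all outside the family.

**Lemma 2.** *If $X$ lacks the diagonal property, there are $\kappa\in]0,1]$ and an array with $\kappa\le\|x_{m,k}\|\le1$ such that $\rho(y)\ge\kappa$ for every diagonal $y$.*

*Proof.* Start with an array in the unit ball that has no weakly null diagonal. Choose $(x_l^*)$ in $X^*$ with $\|x\|=\sup_l|\langle x_l^*,x\rangle|$ for all $x$. Deleting finitely many terms of each row, we may assume $|\langle x_l^*,x_{m,k}\rangle|\le1/(m+1)$ for $l\le m$.

For an infinite set $M=\{m_0<m_1<\cdots\}$, put

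$$\nu(M):=\sup_{\|x^*\|\le1}\limsup_n|\langle x^*,x_{m_{2n},m_{2n+1}}\rangle|>0.$$

Each family $\{\nu>\varepsilon\}$ is analytic, being the projection of a Borel set along the weak* compact metrizable dual ball.

We claim that, for some $\kappa>0$ and some infinite $M$, one has $\nu>3\kappa$ on all infinite subsets of $M$. Otherwise Silver's theorem yields infinite sets $M_1\supset M_2\supset\cdots$ with $\nu\le1/l$ on all infinite subsets of $M_l$. Choose a strictly increasing sequence with $m_n\in M_{n+1}$. Since $\nu$ is unchanged by removing the first $2l$ elements, $\nu(\{m_n:n\in\mathbb N\})=0$, a contradiction.

Keep only the $x_{m,k}$ with $m<k$ in $M$. Every diagonal $y$ now has a subsequence along which $m_n<k_n<m_{n+1}$. Hence $\limsup_n|\langle x^*,y_n\rangle|>3\kappa$ for some $x^*$ in the dual ball.

Suppose that $v_n\rightharpoonup v$ and $\sup_n\|y_n-v_n\|\le\kappa$. Testing with the $x_l^*$ gives $\|v\|\le\kappa$, so that $\limsup_n|\langle x^*,y_n\rangle|\le2\kappa$. This is impossible, and therefore $\rho(y)\ge\kappa$. The case $v_n=0$ shows that only finitely many rows contain a term of norm less than $\kappa$. Delete these rows and renumber. $\square$

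A *node* is a finite sequence $\sigma=(\sigma(0),\dots,\sigma(|\sigma|-1))$ in $\mathbb N$. We write $\alpha|n$ for the first $n$ terms of a sequence $\alpha$. Nodes $\sigma_n$ *converge* to $\alpha\in\mathbb N^{\mathbb N}$ if, for each $i$, they eventually extend $\alpha|i$.

The following lemma is needed only for assertion (d). It is a form of the coding phenomenon found in [2, 10], and we prove the version we use.

**Lemma 3.** *Let $A\subset\mathbb N^{\mathbb N}$ be analytic. There are a compact metrizable space $\Omega$ and $\{0,1\}$-valued functions $h_\sigma\in C(\Omega)$ with the following properties. If $\alpha\notin A$, then $h_{\alpha|n}\rightharpoonup0$. If $(\sigma_n)$ converges to $\alpha$ and $(h_{\sigma_n})$ converges weakly, then its limit is $0$ and $\alpha\notin A$.*

*Proof.* Write $A$ as the first projection of a closed set $E\subset\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$. Call a finite set of nodes *good* if it is empty, or if it can be listed as $\sigma_0,\dots,\sigma_m$ with strictly increasing lengths so that, for some $(\alpha,\beta)\in E$,

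$$\sigma_i\text{ extends }\alpha|(i+1)\quad\text{and}\quad\beta(i)\le|\sigma_i|\qquad(i\le m).$$

Subsets of good sets are good. Let $\Omega$ consist of the sets of nodes all of whose finite subsets are good. It is compact and metrizable in the product topology, and its finite members are dense. Put $h_\sigma(S):=1$ if $\sigma\in S$ and $h_\sigma(S):=0$ otherwise.

Suppose that some $S\in\Omega$ contains $\alpha|n_i$ for $n_0<n_1<\cdots$. For each $m$ there is $(\alpha^m,\beta^m)\in E$ with $\alpha^m|(m+1)=\alpha|(m+1)$ and $\beta^m(i)\le n_i$ for $i\le m$. A subsequence converges to some $(\alpha,\beta)\in E$, so that $\alpha\in A$. Thus, for $\alpha\notin A$, the sequence $(h_{\alpha|n})$ tends to $0$ pointwise, hence weakly.

Now let $(\sigma_n)$ converge to $\alpha$. A weak limit of $(h_{\sigma_n})$ vanishes on the finite members of $\Omega$, so it is $0$. If $(\alpha,\beta)\in E$ for some $\beta$, a sufficiently sparse subsequence of $(\sigma_n)$ forms a member $S$ of $\Omega$. Then $h_{\sigma_n}(S)=1$ infinitely often, and $(h_{\sigma_n})$ is not weakly null. $\square$

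We now represent given sets as sets of weak limits of large vectors. Case (i) uses the idea of von Neumann's set $\{e_m+me_k\}$.

**Lemma 4.** *Suppose $X$ is not a Schur space. For $j\ge1$, let $K_j\subset X$ be nonempty and bounded, and let $R_j\ge1$. Assume one of the following:*

*(i) all $K_j$ are weakly sequentially closed;*

*(ii) $X$ lacks the diagonal property and all $K_j$ are analytic;*

*(iii) $X$ contains an isomorphic copy of $C[0,1]$ and all $K_j$ are PCA.*

*Then there are disjoint countable sets $I_j$ and, for each $j$, a bounded family $(z_i)_{i\in I_j}$ with $\|z_i\|\ge R_j$, such that:*

*(A) the weak limits of the sequences $(z_{i_n})$ with distinct $i_n\in I_j$ are exactly the points of $K_j$, and none of these sequences converges in norm;*

*(B) if $i_n\in I_{j_n}$, $j_n\to\infty$, $\lambda_n\ge0$ and $\lambda_nz_{i_n}\rightharpoonup u$, then $u=0$.*

*Proof.* (i) Take a weakly null sequence $(e_k)$ of unit vectors and a bound $r_j\ge1$ for the norm on $K_j$. Choose a sequence $(v_{j,k})_k$ in $K_j$ having every point of $K_j$ as a norm cluster point. Set

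$$\delta_j:=R_j+3jr_j,\qquad z_{j,k}:=v_{j,k}+\delta_je_k\quad(k\ge j).$$

Then (A) holds because $K_j$ is weakly sequentially closed and $d(z_{j,k},K_j)\ge\delta_j-2r_j>0$. In (B), the sequence $(\lambda_n\delta_{j_n})$ is bounded. Since $r_j/\delta_j\to0$ and $k_n\ge j_n\to\infty$, we get $u=0$.

(ii) Take the array of Lemma 2, set $\eta:=\kappa/8$, and for nonempty nodes define

$$y_\sigma:=\sum_{l<|\sigma|}\eta^l\,x_{\sigma(l),|\sigma|}.$$

Then $\kappa/2\le\|y_\sigma\|\le2$.

Write $K_j=\varphi_j(P_j)$, with $P_j$ Polish and $\varphi_j$ continuous. Adding $\|\varphi_j(p)-\varphi_j(p')\|$ to a bounded complete metric on $P_j$, we may assume that $\varphi_j$ is $1$-Lipschitzian. Let $r_j\ge1$ bound both $\|\varphi_j\|$ and the diameter of $P_j$.

Choose points $p_{j,\sigma}\in P_j$ recursively, so that the points attached to the immediate successors of $\sigma$ form a dense subset of the closed ball with center $p_{j,\sigma}$ and radius $r_j\eta^{|\sigma|}$. Then $\pi_j(\alpha):=\lim_np_{j,\alpha|n}$ defines a continuous map of $\mathbb N^{\mathbb N}$ onto $P_j$. Put $v_{j,\sigma}:=\varphi_j(p_{j,\sigma})$ and

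$$\delta_j:=(8jr_j+4R_j)/\kappa,\qquad z_{j,\sigma}:=v_{j,\sigma}+\delta_jy_\sigma\quad(|\sigma|\ge j).$$

We have $\|z_{j,\sigma}\|\ge\kappa\delta_j/4\ge R_j$.

Examining the coordinates in turn, one sees that any sequence of distinct nodes has a subsequence of one of two types. In the first type, $(\sigma_n)$ converges to some $\alpha$. Then $v_{j,\sigma_n}\to\varphi_j(\pi_j(\alpha))$, and $y_{\sigma_n}\rightharpoonup0$ by dominated convergence.

In the second type, for some $l$, the node $\sigma_n|l$ is constant, $(\sigma_n(l))$ is strictly increasing, and $(|\sigma_n|)$ is constant or tends to infinity. The terms of index less than $l$ in $y_{\sigma_n}$ then converge weakly. The terms of index $l$ form $\eta^l$ times a diagonal, and the remainder has norm at most $2\eta^{l+1}$. Also, $v_{j,\sigma_n}$ stays within $2r_j\eta^l$ of a fixed vector. Hence

$$\rho((y_{\sigma_n}))\ge\tfrac34\kappa\eta^l,\qquad\rho((z_{j,\sigma_n}))\ge\tfrac12\kappa\delta_j\eta^l,$$

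and neither sequence converges weakly.

Thus every weak limit in (A) lies in $K_j$, and the choices $\sigma_n=\alpha|n$ give all points of $K_j$. Norm convergence is excluded by $\|y_\sigma\|\ge\kappa/2$.

In (B), the sequence $(\lambda_n\delta_{j_n})$ is bounded and $\lambda_nv_{j_n,\sigma_n}\to0$. If $u\neq0$, a subsequence of $(y_{\sigma_n})$ has a nonzero weak limit. Since $|\sigma_n|\to\infty$, this contradicts the analysis of the two types.

(iii) First fix $\kappa\in]0,1]$ and a linear map $T:C[0,1]\to X$ with $\kappa\|x\|\le\|Tx\|\le\|x\|$. Write $K_j=\varphi_j(C_j)$, with $C_j$ coanalytic in a Polish space $P_j$ and $\varphi_j:P_j\to X$ continuous. Restricting to the preimage of a closed ball, we may assume that $\varphi_j$ is bounded. Define $\pi_j$, $v_{j,\sigma}$ and $\delta_j$ as in (ii).

Apply Lemma 3 to the complement of $\pi_j^{-1}(C_j)$ to obtain $\Omega_j$ and $h_{j,\sigma}$. Let $Y$ be the $c_0$-sum of the spaces $C(\Omega_j)$. By the Banach–Mazur theorem, $L^1\oplus_\infty Y$ embeds isometrically in $C[0,1]$, and we identify it through $T$ with a subspace of $X$.

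The image in $X/Y$ of any diagonal of (2) satisfies $\|\sum a_ny_n\|\ge\kappa\sum|a_n|$. A sequence at distance less than $\kappa$ from it is still equivalent to the basis of $\ell_1$, so it does not converge weakly. Thus the image of (2) in $X/Y$ satisfies the conclusions of Lemma 2. Define $y_\sigma$ from (2) and set

$$z_{j,\sigma}:=v_{j,\sigma}+\delta_j(y_\sigma+h_{j,\sigma})\quad(|\sigma|\ge j).$$

The lower estimates of (ii) hold in $X/Y$. They give $\|z_{j,\sigma}\|\ge\kappa\delta_j/4$ and exclude both the second type and norm convergence.

For the first type, Lemma 3 shows that weak convergence forces $\pi_j(\alpha)\in C_j$, the limit being $\varphi_j(\pi_j(\alpha))$. Conversely, every such $\alpha$ gives weak convergence along $\alpha|n$. This proves (A). Finally $h_{j_n,\sigma_n}\rightharpoonup0$ when $j_n\to\infty$, so (B) follows as in (ii). $\square$

*Proof of Proposition 1. Necessity.* Let $s:=f''_s$ and $w:=f''_w$. Both are homogeneous, and $s$ is lower semicontinuous as a lower epi-limit. The sign conditions follow from $\Delta_t^2f\ge-c\|\cdot\|^2$ and $\Delta_t^2f(0)=0$. If $u_n\rightharpoonup u$, choose $t_n\le1/n$ and $u_n'$ with $\|u_n'-u_n\|\le1/n$ and $\Delta_{t_n}^2f(u_n')\le s(u_n)+1/n$. This gives (1). Condition (a) is clear.

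For $R\ge1$ and $b\in\mathbb R$, let $K(b,R)$ be the set of weak limits of sequences $(u_n)$ such that $\|u_n\|\le R$ and $\Delta^2_{t_n}f(u_n)\le b$ for some $(t_n)\to0_+$. Then $\{w<a\}$ is the union of the sets $K(a-1/R,R)$ over the integers $R\ge1$.

Assume the diagonal property, and let $u^m\rightharpoonup u$ with $u^m\in K(b,R)$. Take sequences $(t_{m,k},u_{m,k})_k$ witnessing this membership, with $t_{m,k}\le1/(m+1)$. A weakly null diagonal of the array $(u_{m,k}-u^m)$ shows that $u\in K(b,R)$. This gives (b).

In any separable $X$, the weakly null sequences form a coanalytic set, since its complement is the projection of a Borel set along the dual ball. The other conditions defining $K(b,R)$ are Borel, because $f$ is lower semicontinuous. Hence $\{w<a\}$ is PCA, and it is analytic under the assumption of (c).

*Sufficiency.* Suppose first that $X$ is not a Schur space. Splitting the sets $\{w<a\}$, $a\in\mathbb Q$, into bounded pieces, we obtain sets $K_j$ as in Lemma 4 and numbers $a_j$ with

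$$w(u)=\inf\{a_j:\ u\in K_j\}.$$

Choose $R_j\ge1$ with $R_j^2\ge j|a_j|$ and $a_j+cR_j^2\ge0$. This is possible for $c=0$ too, since then $w\ge0$. Apply Lemma 4.

Arrange in one sequence $(z_k,b_k)_{k\ge1}$ the pairs $(z_i,a_j)$, once for each $j$ and $i\in I_j$, together with the points of a countable dense subset of $\operatorname{epi}s$, each repeated infinitely often. In a Schur space use only the latter points; there $f''_w=f''_s$ automatically. Since $b_k+c\|z_k\|^2\ge0$, the function

$$N_k(x):=\inf_{\lambda\ge0}\Big(\lambda\sqrt{b_k+c\|z_k\|^2}+k\|x-\lambda z_k\|\Big)$$

is nonnegative, continuous and sublinear. Let $G_k$ and $f$ be as in Lemma 1. From $G_k(z_k)\le b_k$, (4) and (A), we get $f''_s\le s$ and $f''_w\le w$.

For the reverse inequalities, let $(k_n)$ be strictly increasing, let $x_n\rightharpoonup u$, and suppose $G_{k_n}(x_n)\to b<\infty$. We must show that $b\ge w(u)$, and that $b\ge s(u)$ if $x_n\to u$. The numbers $N_{k_n}(x_n)$ are bounded. Taking almost minimizers $\lambda_n$ in their definition, we obtain

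$$\|x_n-\lambda_nz_{k_n}\|\to0,\qquad\limsup_n\lambda_n^2b_{k_n}\le b.$$

After passing to a subsequence, there are three cases.

If all pairs belong to $\operatorname{epi}s$, then $s(\lambda_nz_{k_n})\le\lambda_n^2b_{k_n}$. We conclude by (1) and the lower semicontinuity of $s$.

If all pairs come from one $I_j$, we may assume $\lambda_n\to\lambda<\infty$. If $\lambda=0$, then $u=0$ and $b\ge0=s(0)\ge w(0)$. If $\lambda>0$, then (A) excludes norm convergence and gives $u/\lambda\in K_j$. Hence $b\ge\lambda^2a_j\ge w(u)$.

If the pairs come from $I_{j_n}$ with $j_n\to\infty$, then $u=0$ by (B). Moreover $\lambda_n^2|a_{j_n}|\le\|\lambda_nz_{k_n}\|^2/j_n\to0$, so that again $b\ge0$. $\square$

## 4 Weak Epi-derivatives and Regularization

From now on $X$ is a separable infinite dimensional Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and orthonormal basis $(e_k)$. The Moreau envelope of $f$ is $(e_rf)(u):=\inf_v(f(v)+\|u-v\|^2/2r)$. For $f\in\mathcal P_0(X)$, Penot's formula [13, Proposition 2] reads

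$$\tfrac12(e_rf)''_w=e_r(\tfrac12f''_w).\tag{5}$$

In this convex case his argument applies to every $r>0$. Indeed, $\frac12\Delta_t^2(e_rf)=e_r(\frac12\Delta_t^2f)$. One inequality follows by extracting a weak limit from the bounded sequence of proximal points. The other follows by associating $u+v_n-v\rightharpoonup u$ with any $v_n\rightharpoonup v$.

It is observed in [13] that the function in (5) is of class $C^1$ when $f$ is twice epi-differentiable in the sense of Mosco. Without that assumption, (5) gives only a semiconcavity property, and nothing more is true.

**Proposition 2.** *Let $r>0$. A function $\varphi:X\to\mathbb R$ equals $\frac12(e_rf)''_w$ for some $f\in\mathcal P_0(X)$ if, and only if, it is nonnegative and homogeneous and $\psi:=\|\cdot\|^2/2r-\varphi$ is convex.*

*Proof.* Necessity follows from (5), which exhibits $\psi$ as a supremum of affine functions.

Conversely, a finite convex homogeneous function is nonnegative. Hence $0\le\psi\le\|\cdot\|^2/2r$, and $\psi$ is continuous. The relation $\psi=\psi^{**}$ says that $\varphi=e_rq$, where

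$$q(v):=\psi^*(v/r)-\|v\|^2/2r.$$

This function is nonnegative, homogeneous and null at $0$. Take a dense sequence $(v_n,b_n)$ in $\operatorname{epi}q$. Let $w:=2q$ on $\bigcup_n\mathbb R_+v_n$ and $w:=\infty$ elsewhere. Then $e_r(w/2)=\varphi$, and the sets $\{w<a\}$ are $\sigma$-compact. Apply Proposition 1(b) with $s=\iota_{\{0\}}$, and then (5). $\square$

For example, take $\varphi=d(\cdot,C)^2/2r$ with $C:=\bigcup_{n\ge1}\mathbb R_+(e_0+e_n)$. It is not convex, and at $e_0$ it is neither differentiable nor weakly sequentially lower semicontinuous. Yet $2\varphi$ is the weak derivative of a convex function with Lipschitzian gradient.

Nor can (5) be inverted. By Proposition 1, $f''_w$ may be the indicator function of the linear span of $(e_k)$. Then $(e_rf)''_w=0$ for all $r$, just as for $f=0$. In this example the infimum on the right of (5) is not attained outside that span.

## 5 Weak Epi-derivatives and Graphical Derivatives

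For $f\in\mathcal P_c(X)$, the usual subdifferentials coincide with $\partial f=\partial(f+(c/2)\|\cdot\|^2)-cI$. We say that $\partial f$ has the *graphical derivative* $T$ at $(0,0)$ if the graph of $T$ coincides with two limits, as $t\to0_+$, of the graphs of $u\mapsto t^{-1}\partial f(tu)$. These are the lower limit in norm and the sequential upper limit with norm convergence of the arguments and weak convergence of the values.

We use Attouch's theorem [1, Theorem 3.66] in the following form. Lower semicontinuous convex functions $g_t\ge0$ with $g_t(0)=0$ converge in the sense of Mosco to such a function $g$ if, and only if, the graph of $\partial g$ is contained in the lower limit of the graphs of $\partial g_t$. By maximal monotonicity, the graph of $\partial g$ then contains the above upper limit. Thus, if $s$ is continuous and homogeneous with $s+c\|\cdot\|^2$ convex, then $\partial f$ has the graphical derivative $\frac12\partial s$ exactly when

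$$\Delta_t^2f+c\|\cdot\|^2\to s+c\|\cdot\|^2\quad\text{in the sense of Mosco.}\tag{6}$$

For $c=0$ this gives $f''_w=s$, as in [6]. The same conclusion is stated for paraconvex functions in [13, Proposition 1(b)]. However, Mosco convergence does not survive the subtraction of $c\|\cdot\|^2$: for $f=-\|\cdot\|^2/2$ the map $\partial f$ is linear, while $f''_w\equiv-\infty$.

One might hope to repair the statement by taking $c$ small, $s$ positive definite and $f''_w$ finite. The next result rules this out.

**Proposition 3.** *Let $c>c_0\ge0$, and let $s:X\to\mathbb R$ be continuous and homogeneous with $s+c_0\|\cdot\|^2$ convex. For $w:X\to\overline{\mathbb R}$ the following assertions are equivalent.*

*(a) There is $f\in\mathcal P_c(X)$ such that $\partial f$ has the graphical derivative $\frac12\partial s$ at $(0,0)$ and $f''_w=w$.*

*(b) The function $w$ is homogeneous, upper semicontinuous and satisfies (1).*

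*In (a) one may also require that $\Delta_t^2f(u')\to s(u)$ as $(t,u')\to(0_+,u)$, for every $u$.*

When $s$ is convex, (1) means $w\le s$, and $c>0$ is arbitrary. Thus $f$ may be twice directionally differentiable at $0$, with the identity as both Hessian and graphical derivative of $\partial f$, while $f''_w=-\|\cdot\|^2$.

For the proof we lower $s$ on a narrow cone with the help of one more variable. For a unit vector $p$ and $\gamma>0$, set $\ell(u):=\langle u\mid p\rangle$ and consider the closed convex cone

$$K(p,\gamma):=\{u:\ \|u-\ell(u)p\|\le\gamma\ell(u)\}.$$

**Lemma 5.** *Let $s,c_0,c$ be as in Proposition 3. Given $p$, $\gamma$, $a\in\mathbb R$ and $\varepsilon>0$, there are $\delta>0$ and a continuous homogeneous function $H$ on the Hilbert space $X\times\mathbb R$ such that $H+c\|\cdot\|^2$ is convex and:*

*(i) $s(u)-\varepsilon y^2\le H(u,y)\le s(u)+cy^2$;*

*(ii) $H(u,\delta\ell(u))\le a\ell(u)^2$ for $u\in K(p,\gamma)$;*

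*(iii) if $H(u,y)<s(u)$, then $u\in K(p,2\gamma)$ and $H(u,y)\ge(a-\gamma)\ell(u)^2$.*

*Proof.* Take $\delta\ge1$ with $a+c\delta^2\ge0$. Consider all representations

$$(u,y)=(1-\theta)(v,\xi)+\theta(z,\delta\lambda),\qquad\theta\in[0,1],\quad z\in K(p,\gamma),\quad\lambda=\ell(z),$$

and let $H(u,y)$ be the infimum of

$$V:=(1-\theta)(s(v)+c\xi^2)+\theta a\lambda^2+c\theta(1-\theta)\big(\|v-z\|^2+(\xi-\delta\lambda)^2\big).$$

Then $H+c\|\cdot\|^2$ is the convex hull of two nonnegative convex homogeneous functions. The first is $s(v)+c\|v\|^2+2c\xi^2$. The second equals $(a+c\delta^2)\ell(z)^2+c\|z\|^2$ at $(z,\delta\ell(z))$ for $z\in K(p,\gamma)$, and $\infty$ elsewhere. Since the first is continuous, so is $H$. The choices $\theta=0$ and $\theta=1$ give the upper bound in (i) and assertion (ii).

It remains to examine a representation with $V<s(u)$. Choose $D$, independent of $\delta$, with $|s(z)-a\ell(z)^2|\le D\ell(z)^2$ on $K(p,\gamma)$. The convexity of $s+c_0\|\cdot\|^2$ gives

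$$V-s(u)\ge\theta(a\lambda^2-s(z))+\theta(1-\theta)B,\tag{7}$$

where $B:=(c-c_0)\|v-z\|^2+c\xi^2+c(\xi-\delta\lambda)^2$. Hence $\theta>0$, $\lambda>0$ and $(1-\theta)B\le D\lambda^2$. As $B\ge c\delta^2\lambda^2/2$, we get $1-\theta\le2D/(c\delta^2)$, and then

$$\|u-z\|^2+(y-\delta\lambda)^2\le\frac{(1-\theta)^2B}{c-c_0}\le\frac{2D^2\lambda^2}{c(c-c_0)\delta^2}.$$

The function $s$ is homogeneous and Lipschitzian on bounded sets. So (7) yields, with $D'$ independent of $\delta$ and of the representation,

$$V\ge a\lambda^2-|s(u)-s(z)|-(1-\theta)D\lambda^2\ge a\lambda^2-D'\lambda^2/\delta.$$

For $\delta$ large enough, these estimates imply $u\in K(p,2\gamma)$, $V\ge(a-\gamma)\ell(u)^2$ and $|y|\ge\delta\lambda/2$. By (7) again, enlarging $\delta$ if necessary,

$$V\ge s(u)-D\lambda^2\ge s(u)-4Dy^2/\delta^2\ge s(u)-\varepsilon y^2.$$

Taking infima proves (i) and (iii). $\square$

*Proof of Proposition 3.* Assume (a). By (6), $\Delta_t^2f$ epi-converges to $s$ in the norm topology. Hence $f''_s=s$, so $w$ is homogeneous and satisfies (1).

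Let $w(u)<a$, and take $t_n\to0_+$ and $u_n\rightharpoonup u$ with $\Delta^2_{t_n}f(u_n)\le a$. Given $v$ with $\|v-u\|\le1$, take $v_n\to v$ with $\Delta_{t_n}^2f(v_n)\to s(v)$. The convexity of $\Delta^2_{t_n}f+c\|\cdot\|^2$ gives, for $\theta\in]0,1[$,

$$w(u+\theta(v-u))\le(1-\theta)a+\theta s(v)+c\theta\limsup_n\|u_n-v_n\|^2\le a+C\theta,$$

with $C$ independent of $v$ and $\theta$. Thus $w$ is upper semicontinuous.

Assume (b), and suppose first that $w(0)=0$. Let $p$ range over a countable dense subset of the unit sphere, and let $a$ and $\gamma>0$ be rational. List as $(p_j,a_j,\gamma_j)_{j\ge1}$ the triples for which

$$w\le(a_j-\gamma_j)\ell_j^2\quad\text{on }K(p_j,2\gamma_j).\tag{8}$$

We claim that

$$w(u)=\inf\{a_j\ell_j(u)^2:\ u\in K(p_j,\gamma_j)\}.\tag{9}$$

One inequality follows from (8). For the other, let $\|u\|=1$ and let $a>w(u)$ be rational. By upper semicontinuity, for small $\gamma$ we have $w<a-\gamma$ on the ball with center $u$ and radius $3\gamma$. For $p$ close enough to $u$, the triple $(p,a,\gamma)$ is in the list and $u\in K(p,\gamma)$. Since $a\langle u\mid p\rangle^2\to a$ as $p\to u$, relation (9) follows by homogeneity.

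Let $H_j$ and $\delta_j$ be given by Lemma 5 with $\varepsilon=c/j$. Let $j(k)$ take every value infinitely often. Write $Q_kx:=x-\langle x\mid e_k\rangle e_k$ and set

$$G_k(x):=H_{j(k)}(Q_kx,\langle x\mid e_k\rangle).$$

The map $x\mapsto(Q_kx,\langle x\mid e_k\rangle)$ is a linear isometry. Hence $G_k+c\|\cdot\|^2$ is continuous, convex and homogeneous, so it is the square of a nonnegative continuous sublinear function. Let $f$ be given by Lemma 1. By Lemma 5(i),

$$|G_k(x)-s(Q_kx)|\le c\langle x\mid e_k\rangle^2,\qquad G_k(x)+c\|x\|^2\ge s(Q_kx)+c\|Q_kx\|^2.$$

With (3), the first estimate gives $\Delta_t^2f(u')\to s(u)$ as $(t,u')\to(0_+,u)$. The second gives the weak lower bound required in (6), because $Q_{k_n}x_n\rightharpoonup u$ whenever $x_n\rightharpoonup u$ and $k_n\to\infty$. Thus (6) holds.

We compute $f''_w$ from (4). For $u\in K(p_j,\gamma_j)$, take $x_k:=u+\delta_j\ell_j(u)e_k$ along the indices with $j(k)=j$. Then $x_k\rightharpoonup u$ and

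$$G_k(x_k)\to H_j(u,\delta_j\ell_j(u))\le a_j\ell_j(u)^2.$$

By (9), $f''_w\le w$.

Conversely, let $x_n\rightharpoonup u$, $k_n\to\infty$ and $G_{k_n}(x_n)\to b$. If $G_{k_n}(x_n)\ge s(Q_{k_n}x_n)-o(1)$ along a subsequence, then $b\ge w(u)$ by (1). By Lemma 5(i), this happens whenever $(j(k_n))$ is unbounded. Otherwise we may assume that $j(k_n)=j$ is constant and that Lemma 5(iii) applies for all $n$. Passing to the weak limit gives $u\in K(p_j,2\gamma_j)$ and $b\ge(a_j-\gamma_j)\ell_j(u)^2$. Hence $b\ge w(u)$ by (8).

Finally, if $w(0)\ne0$, then $w(0)=-\infty$ by (1) and homogeneity. Upper semicontinuity at $0$ and homogeneity then force $w\equiv-\infty$. Use the same construction with $H_j(u,y):=s(u)-cy^2$ for all $j$. The proof of (6) is unchanged, and the sequences $u+ye_k$ give $f''_w(u)\le s(u)-cy^2$ for every $y$. $\square$

## 6 Conclusion

Weak convergence gives the lower second-order epi-derivative an exact regularization rule, but it gives little regularity, and convexity of the function does not compensate. In a separable infinite dimensional Hilbert space, an argument that needs $f''_w$ to be lower semicontinuous must draw on some further assumption. In $L^1$ the same is true of Borel measurability.

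Two questions remain open here. First, a separable space may lack the diagonal property and fall under neither (c) nor (d) of Proposition 1. For such a space we have shown only that all admissible pairs with analytic strict sublevel sets occur, and that these sets are always PCA. Second, Proposition 3 does not cover strong derivatives that take the value $+\infty$.
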